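# Short proofs of the guarantees for variational tensor network tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Teng *et al.* support their protocol for learning matrix product states with two theorems: an asymptotic infidelity bound $O(\sqrt{n\chi_{\max}^2/(N\delta)})$ for maximum likelihood estimation, and the tomographic completeness of random-$XZ$ measurements on real pure states. We give short, self-contained proofs of both. The infidelity bound follows from one Taylor expansion and Markov's inequality, without geodesics or asymptotic normality, and the same argument improves the rate from $1/\sqrt N$ to $1/N$. Completeness follows from a difference of squares and a pigeonhole argument on three single-qubit states. We also make precise the identifiability condition that the bound requires, and show that all of its hypotheses hold automatically for real states under random-$XZ$ measurements.

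## I. Introduction

Quantum simulators now prepare states far too large for unstructured tomography. A practical alternative is to fit a *matrix product state* (MPS) to randomized measurements by *maximum likelihood estimation* (MLE). Teng *et al.* [1] applied this strategy to topologically ordered states and gave two guarantees for it.

Their main theorem bounds the infidelity of the estimate. Its proof joins the estimate to the target by a geodesic on the MPS manifold, expands the velocity in a parallel-transported frame, and invokes an asymptotic normality theorem for manifolds [2]. Their other theorem says that $X$ and $Z$ measurements determine a real pure state. Its proof reconstructs the signs of the amplitudes through a case analysis on bitstrings at minimal Hamming distance.

In this work, we prove both theorems directly. For the first, the limiting distribution of the estimator is not needed. The loss is strongly convex near the target, so a nearby state that fits the data as well as the target does can be only as far away as the gradient at the target allows. That gradient is an average of independent, centered vectors. For the second, no signs need to be reconstructed. It is enough to find one outcome that overlaps both the sum and the difference of two given states. Both arguments build on classical ideas, which we credit in Appendix A.

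Section II fixes the setting, Sec. III states the results, and Sec. IV discusses their scope. The two proofs are in Appendices B and C. Appendix D, on which neither proof depends, shows why the identifiability condition takes the form it does.

## II. Variational tensor network tomography

*a. Dataset and measurements.* Let $\mathcal U$ be a finite set of $n$-qubit unitaries. One sample $x=(U,b)$ consists of a uniformly random $U\in\mathcal U$ and the bitstring $b$ observed after applying it. For a state $\psi$, meaning a unit vector up to a phase, the sample has distribution

$$
p_\psi(x)=\frac{1}{|\mathcal U|}\,|\langle b|U|\psi\rangle|^2 . \tag{1}
$$

The ensemble is *tomographically complete* on a set of states if $\psi\mapsto p_\psi$ is injective there. The ensemble $\mathcal U_{XZ}$ measures each qubit in the $X$ or the $Z$ basis. Its outcomes are the product vectors $|e\rangle$ with $e\in\{0,1,+,-\}^n$, and $p_\psi(e)=2^{-n}|\langle e|\psi\rangle|^2$.

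We write $\phi$ for the target, $p=p_\phi$ for its distribution, $S$ for the support of $p$, and $\hat p$ for the empirical distribution of $N$ independent samples from $p$.

*b. Loss function.* For a distribution $q$ on $S$, let

$$
L_q(\psi)=-\sum_{x\in S}q(x)\log p_\psi(x). \tag{2}
$$

Then $L_{\hat p}$ is the *negative log-likelihood* (NLL), and $L_p$ is its expectation.

*c. MPS prior.* As in Ref. [1], the variational set $M$ consists of the full-rank MPS with given bond dimensions, all at most $\chi_{\max}$. It is a smooth embedded submanifold of projective Hilbert space [3]. Its real dimension satisfies $r\le 4n\chi_{\max}^2$, because the tensors have at most $2n\chi_{\max}^2$ complex entries.

Take any smooth coordinates $\theta\in\mathbb R^r\mapsto\psi_\theta$ on $M$ near $\psi_0=\phi$. A linear change makes them orthonormal at the origin for the Fubini–Study metric, which means that

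$$
1-|\langle\phi|\psi_\theta\rangle|=\tfrac12|\theta|^2+O(|\theta|^3). \tag{3}
$$

We abbreviate $p_\theta=p_{\psi_\theta}$ and $L_q(\theta)=L_q(\psi_\theta)$. The *expected Hessian* is $H=\nabla^2L_p(0)$, and $\lambda$ denotes its smallest eigenvalue. Since $0$ is a critical point of $L_p$ (Fact 1 below), $H$ agrees with the covariant Hessian used in Ref. [1].

## III. Results

We number the two theorems as in Ref. [1].

### A. Determining real pure states

**Theorem 1 (Tomographic completeness).** *Distinct real pure states have distinct outcome distributions under $\mathcal U_{XZ}$.*

The reason is that, for real amplitudes, a difference of two probabilities factors. The two factors can be kept nonzero one qubit at a time (Appendix C).

### B. Bounding the infidelity

**Theorem 2 (Probabilistic bound).** *Let $\phi\in M$, and let $H$ be invertible. Let $\hat\psi^{(N)}\in M$ be a minimizer of the NLL, or any estimator with $L_{\hat p}(\hat\psi^{(N)})\le L_{\hat p}(\phi)$. Suppose that one of the following holds:*

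*(a) $\hat\psi^{(N)}\to\phi$ in probability;*

*(b) $\phi$ is the only state in the closure of $M$ with distribution $p$.*

*Then for every $\delta\in(0,1]$ there is an $N_0$ such that, for each $N>N_0$, with probability at least $1-\delta$,*

$$
1-|\langle\phi|\hat\psi^{(N)}\rangle|\;\le\;\frac{32\,r}{\lambda N\delta}\;\le\;\sqrt{\frac{n\chi_{\max}^2}{N\delta}} . \tag{4}
$$

*The first inequality holds for any embedded $r$-dimensional manifold of states in place of $M$.*

The outer inequality is the bound of Ref. [1], with implied constant $1$. Outcomes of probability zero, as occur for stabilizer states, are allowed. We do not need the first-order condition or the uniform convergence assumption on the Hessian imposed there.

Condition (a) is the consistency on which the original proof rests. Proposition 1 of Ref. [1] infers it from tomographic completeness on $M$. Since $M$ need not be closed, completeness must here include its limit points, and (b) is the part of that requirement which is needed. Some such condition is unavoidable: Appendix D gives an ensemble that is complete on $M$, with $H$ invertible, for which the bound on global minimizers is false. Even then, Eq. (4) holds for a local minimizer, as we note after the proof.

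For the measurement scheme that motivates Ref. [1], no hypothesis remains to be checked.

**Corollary 1 (Unconditional bound for real states).** *Let $\mathcal U=\mathcal U_{XZ}$, and let $M$ be any embedded manifold of real states, such as the real full-rank MPS. Then $H$ is invertible and (b) holds at every $\phi\in M$, so Theorem 2 applies.*

## IV. Discussion and outlook

Under the hypotheses of Theorem 2, the infidelity is $O(1/N)$ for every target, so this rate requires no stabilizer structure. Corollary 1 supplies the real version of the theorem suggested in Appendix B of Ref. [1]. Moreover, the estimator only has to fit the data as well as the target does. Taking $M$ to be the set of all real states therefore gives the rate $1/N$, with $r=2^n-1$, for MLE from random-$XZ$ data over any real ansatz containing the target. This includes rank-deficient MPS and higher-dimensional tensor networks.

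As in Ref. [1], the guarantee is asymptotic. Both $\lambda$ and $N_0$ depend on the target and the ensemble, so Eq. (4) does not assert a sample complexity polynomial in $n$. Bounding them for physically relevant families of states is a natural next step.

## Appendix A: Relation to previous works

Both theorems originate in Ref. [1]. Here we record the ideas that our proofs borrow and the closest related results. None of the results listed is invoked as a step in a proof.

1. *Classical likelihood theory.* Obtaining a rate by comparing the quadratic growth of the expected loss with its fluctuations is a standard method [4]. The compactness argument for consistency goes back to Wald [5], and (b) is a form of the strong identifiability condition for multinomial models [6]. Our observation is that the finite sample space reduces this method to a few lines here, and that the inequality in Fact 1 accounts for both the dimension factor and the outcomes of probability zero.

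2. *Finite-sample tomography.* Qin *et al.* [7] analyze least-squares estimation of matrix product operators from design measurements, using covering arguments. Yang, Xiao, and Zhu [8] obtain a $1/N$ infidelity for pure-state MLE with suitable random measurements, using Hellinger separation. Those bounds hold at finite $N$ for particular measurements, whereas Theorem 2 is asymptotic and concerns general ensembles.

3. *Phase retrieval and local measurements.* Passing to the sum and difference of two real vectors is the idea behind the complement property of Balan, Casazza, and Edidin [9]. Lemma 1 below verifies that property for $\{|0\rangle,|1\rangle,|+\rangle\}^{\otimes n}$. Local distinguishability of bipartite real pure states appears in Ref. [10], and products of complex measurements that are complete on pure states are studied in Ref. [11]. Reference [12] states a general tensor-product principle for phase retrieval.

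## Appendix B: Asymptotic MLE error via strong convexity

For $x\in S$, the function $\log p_\theta(x)$ is smooth near $\theta=0$. Define the score and its second moment by

$$
s_x=\nabla\log p_\theta(x)\big|_{\theta=0},\qquad \Gamma=\sum_{x\in S}p(x)\,s_xs_x^{\top}.
$$

**Fact 1 (Moments of the score).** *We have $\sum_{x\in S}p(x)s_x=0$ and $0\preceq\Gamma\preceq H$.*

*Proof.* The function $m(\theta)=\sum_{x\in S}p_\theta(x)\le1$ attains its maximum at $0$. Hence $\sum_{x\in S}p(x)s_x=\nabla m(0)=0$. Differentiating Eq. (2) twice gives $H=\Gamma-\nabla^2m(0)\succeq\Gamma$. ∎

**Proposition 1 (Consistency).** *In Theorem 2, (b) implies (a).*

*Proof.* Let $W$ be an open neighborhood of $\phi$. By the law of large numbers, it suffices to show that for $q$ close to $p$, every $\psi\in M$ with $L_q(\psi)\le L_q(\phi)$ lies in $W$. If not, there are $q_k\to p$ and $\psi_k\in M\setminus W$ with $L_{q_k}(\psi_k)\le L_{q_k}(\phi)$. By compactness, a subsequence of $\psi_k$ converges to some $\psi_*\ne\phi$ in the closure of $M$. Along it, each term of Eq. (2) converges in $[0,\infty]$, so $L_p(\psi_*)\le L_p(\phi)$. Gibbs' inequality forces $p_{\psi_*}=p$, contradicting (b). ∎

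**Proof of Theorem 2.** By Fact 1, the invertible matrix $H$ is positive definite. The Hessian $\nabla^2L_q(\theta)$ is a finite sum, continuous in $(q,\theta)$, and equals $H$ at $(p,0)$. Together with Eq. (3), this gives a $\rho>0$ such that

$$
\nabla^2L_q(\theta)\succeq\tfrac12H
\quad\text{and}\quad
1-|\langle\phi|\psi_\theta\rangle|\le|\theta|^2
\qquad\text{whenever } |q-p|\le\rho,\ |\theta|\le\rho. \tag{B1}
$$

By consistency and the law of large numbers, for all large $N$ the following event has probability at least $1-\delta/2$: $|\hat p-p|\le\rho$, and $\hat\psi^{(N)}=\psi_{\hat\theta}$ with $|\hat\theta|\le\rho$.

Put $g=-\nabla L_{\hat p}(0)=\frac1N\sum_{i=1}^N s_{x_i}$. On that event, Taylor's theorem gives

$$
0\;\ge\;L_{\hat p}(\hat\theta)-L_{\hat p}(0)\;\ge\;-g^{\top}\hat\theta+\tfrac14\,\hat\theta^{\top}H\hat\theta . \tag{B2}
$$

The Cauchy–Schwarz inequality turns this into $|H^{1/2}\hat\theta|\le4|H^{-1/2}g|$. Therefore

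$$
1-|\langle\phi|\hat\psi^{(N)}\rangle|\;\le\;|\hat\theta|^2\;\le\;\frac{16}{\lambda}\,g^{\top}H^{-1}g . \tag{B3}
$$

The samples are independent, so Fact 1 yields

$$
\mathbb E\big[g^{\top}H^{-1}g\big]=\frac{\operatorname{Tr}(H^{-1}\Gamma)}{N}\le\frac rN . \tag{B4}
$$

By Markov's inequality, $g^{\top}H^{-1}g\le 2r/(N\delta)$ with probability at least $1-\delta/2$. A union bound proves the first inequality of Eq. (4). Since $r\le4n\chi_{\max}^2$, the second holds once $N\ge(128/\lambda)^2\,n\chi_{\max}^2/\delta$. ∎

Conditions (a) and (b) served only to place the estimator in the ball $|\theta|\le\rho$. Without either, the proof applies unchanged to a minimizer of the NLL over that ball. For large $N$, the resulting bound on $|\hat\theta|^2$ puts this point in the interior of the ball, so it is a local minimizer on $M$.

## Appendix C: Tomographic completeness via a common outcome

**Lemma 1 (Common outcome).** *For any nonzero $n$-qubit vectors $u$ and $v$, there is an $e\in\{0,1,+\}^n$ with $\langle e|u\rangle\ne0$ and $\langle e|v\rangle\ne0$.*

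*Proof.* Apply $\langle0|$, $\langle1|$, or $\langle+|$ to the first qubit. Any two of these form a basis, so at most one of the three annihilates $u$, and at most one annihilates $v$. Some choice therefore leaves two nonzero vectors on $n-1$ qubits. Repeat until no qubit remains. ∎

**Proof of Theorem 1.** Let $\psi\neq\pm\phi$ be real unit vectors. Lemma 1, applied to $u=\psi+\phi$ and $v=\psi-\phi$, gives an outcome $e$ with

$$
2^n\big[p_\psi(e)-p_\phi(e)\big]=\langle e|\psi\rangle^2-\langle e|\phi\rangle^2=\langle e|u\rangle\langle e|v\rangle\ne0 . \qquad ∎
$$

**Proof of Corollary 1.** Limits of real states are real, so Theorem 1 gives (b). Choose the unit vectors $\psi_\theta$ real and smooth in $\theta$. For $0\ne a\in\mathbb R^r$, let $\tau\ne0$ be their derivative at $0$ in the direction $a$. Lemma 1, applied to $\phi$ and $\tau$, gives an outcome $e\in S$ with $a^{\top}s_e=2\langle e|\tau\rangle/\langle e|\phi\rangle\ne0$. By Fact 1, $a^{\top}Ha\ge a^{\top}\Gamma a>0$. ∎

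## Appendix D: The role of the closure

**Proposition 2 (Completeness on $M$ is not enough).** *Let $n=4$, with all three internal bond dimensions equal to $2$. There are an ensemble that is complete on $M$, a target $\phi\in M$ with invertible $H$, and a neighborhood $V\subset M$ of $\phi$ with the following property. With probability bounded away from zero as $N\to\infty$, no minimizer of the NLL over $M$ lies in $V$.*

*Proof.* The idea is to make the target indistinguishable from a single limit point of $M$.

*States.* Let

$$
\phi=\frac{|0000\rangle+|1111\rangle}{\sqrt2},\qquad \xi=|0101\rangle,\qquad \eta=|0100\rangle,\qquad D=|\phi\rangle\langle\phi|-|\xi\rangle\langle\xi| .
$$

Here $M$ consists of the states with Schmidt rank $2$ across each of the three cuts. Its only state in the plane $P=\operatorname{span}\{\phi,\xi\}$ is $\phi$, since the others have rank $1$ or $3$ across the middle cut. Every product state $\bigotimes_i a_i$ lies in the closure of $M$, as the limit of $\bigotimes_i a_i+s\bigotimes_i a_i^\perp$ for $s\to0$.

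*Ensemble.* For $\omega\in\{\pm1,\pm i\}$, put $f_\omega=(\phi+\omega\xi)/\sqrt2$ and $W_\omega=\mathbb Cf_\omega\oplus P^\perp$. Choose finitely many orthonormal bases of $W_\omega$ whose projectors span its Hermitian operators. After a generic rotation of $W_\omega$, no basis vector is orthogonal to $f_\omega$. Complete each basis with $f_{-\omega}$, and let $\mathcal U$ measure in all the resulting bases. Every outcome then has $p(x)>0$.

Let $\mathcal A$ be the linear map on Hermitian operators with $\mathcal A(|\psi\rangle\langle\psi|)=p_\psi$. Then $\mathcal A(B)=0$ exactly when $B$ compresses to zero on all four spaces $W_\omega$. Equivalently, $B$ is supported on $P$ and

$$
B_{\phi\phi}+B_{\xi\xi}+2\operatorname{Re}(\omega B_{\phi\xi})=0\quad\text{for all four }\omega .
$$

Hence $\ker\mathcal A=\mathbb RD$, and in particular $p_\xi=p$. If two distinct states have the same distribution, their projectors differ by a nonzero multiple of $D$, so both states lie in $P$. Thus $\mathcal U$ is complete on $M$.

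*Hessian.* Write $p_\theta=p+J\theta+O(|\theta|^2)$. Here $J\theta=\mathcal A(|\tau\rangle\langle\phi|+|\phi\rangle\langle\tau|)$, where $\tau\perp\phi$ is the tangent vector with coordinates $\theta$. Put $w=\mathcal A(|\eta\rangle\langle\xi|+|\xi\rangle\langle\eta|)$. If $J\theta=tw$, then for some real $c$,

$$
|\tau\rangle\langle\phi|+|\phi\rangle\langle\tau|-t\big(|\eta\rangle\langle\xi|+|\xi\rangle\langle\eta|\big)=cD .
$$

Applying both sides to $\phi$ gives $\tau=c\phi$. So $\tau=0$ and $c=0$, and then $t=0$. The linear map $(\theta,t)\mapsto J\theta-tw$ is therefore injective. In particular, $J$ is injective and $H\succeq\Gamma\succ0$. Injectivity also gives a $\kappa>0$ with $|J\theta-tw|\ge3\kappa(|\theta|+|t|)$. On a small enough neighborhood $V$ of $\phi$, it follows that

$$
|p_\psi-p-tw|\ge3\kappa t\qquad\text{for all }\psi\in V,\ t>0. \tag{D1}
$$

*Likelihood.* The product states $\xi_t=\xi\cos t+\eta\sin t$ satisfy $p_{\xi_t}=p+tw+O(t^2)$. Set $t=N^{-1/2}$ and $p_{\min}=\min_xp(x)$, and fix $0<\varepsilon<\kappa$ with $8\varepsilon^2/p_{\min}<\kappa^2$. By the central limit theorem, $\sqrt N(\hat p-p)$ tends to a Gaussian with full support on the zero-sum vectors, which include $w$. The event $|\hat p-p-tw|<\varepsilon t$ thus has a positive limiting probability.

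On this event, for large $N$ and all $\psi\in V$,

$$
\mathrm{KL}(\hat p\,\|\,p_{\xi_t})\le\sum_x\frac{(\hat p(x)-p_{\xi_t}(x))^2}{p_{\xi_t}(x)}\le\frac{8\varepsilon^2t^2}{p_{\min}}<\kappa^2t^2,
\qquad
\mathrm{KL}(\hat p\,\|\,p_\psi)\ge\tfrac12|\hat p-p_\psi|^2\ge2\kappa^2t^2 .
$$

The first chain uses $\log y\le y-1$, and the second uses Pinsker's inequality and Eq. (D1). The Kullback–Leibler divergence $\mathrm{KL}(\hat p\,\|\,p_\psi)$ differs from the NLL by a term independent of $\psi$. States of $M$ close enough to $\xi_t$ therefore have a smaller NLL than every state in $V$. ∎
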